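# On Non-Negative Square Roots and Local Solutions in Copositive Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard quadratic problem is equivalent to a linear problem over the completely positive cone. Bomze, Dür, de Klerk, Roos, Quist and Terlaky proposed to use this convex formulation to escape from local solutions, certifying feasibility by a non-negative square root. We study the price of this restriction. For all large $n$ there are strictly concave problems of order $n$ whose restricted formulation has at least $2^{n^2/8-O(n)}$ strict local solutions, although the problem itself has only one. No problem of order $n$ produces more than $2^{O(n^2)}$. Other continuous factorizations cannot avoid exponentially many local solutions either: if a compact set of normalized completely positive matrices contains all those of rank one and carries a continuous non-negative factorization, then some linear objective has at least $3^{\lfloor (n-2)/3\rfloor}$ strict local maximizers on it. We also characterize when a strictly complementary strict local solution remains locally optimal in the restricted formulation.

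**Key words:** Completely positive matrices, Continuous factorization, Copositive programming, Local solutions, Standard quadratic optimization

## 1. Introduction

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices, with $\langle A,X\rangle=\operatorname{trace}(AX)$. Let $e$ be the all-ones vector, $E=ee^\top$, and $\Delta^n=\{x\in\mathbb R^n_+:e^\top x=1\}$. For $A\in\mathcal S^n$ we consider the standard quadratic problem (standard QP)

$$x^\top Ax\to\max!\quad\text{subject to } x\in\Delta^n. \tag{1}$$

Denote by $\mathcal K=\operatorname{conv}\{xx^\top:x\in\mathbb R^n_+\}$ the completely positive cone. Bomze et al. [3] showed that (1) is equivalent to

$$\langle A,X\rangle\to\max!\quad\text{subject to } X\in\mathcal M=\{X\in\mathcal K:\langle E,X\rangle=1\}, \tag{2}$$

because the extremal points of $\mathcal M$ are the matrices $xx^\top$ with $x\in\Delta^n$.

Since (2) is convex, it has no inefficient local solutions. The hybrid algorithm of [3] therefore tries to leave a local solution of (1) by an affine-scaling step in (2). This requires a feasibility certificate, and a factorization from which a new point of $\Delta^n$ can be read off. Both are obtained by staying in the cone

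$$\mathcal K_+=\{X \text{ positive-semidefinite}:\sqrt X\text{ has no negative entries}\}.$$

Proposition 1 and Example 2 of [3] show that $\mathcal K_+$ is not convex, but that its convex hull is $\mathcal K$. Thus replacing $\mathcal M$ by $\mathcal M_+=\mathcal M\cap\mathcal K_+$ does not change the optimal value. We ask how much of the benefit of convexity survives this replacement, and whether another factorization could do better.

Problem (1) has fewer than $2^n$ strict local solutions, at most one in the relative interior of each face. Instances with about $1.49^n$ of them are constructed in [5]. We show that over $\mathcal M_+$ the worst-case number is $2^{\Theta(n^2)}$, and that this order is attained even when (1) is strictly concave. We also show that exponentially many local solutions occur for every continuous factorization on a compact subset of $\mathcal M$ that contains all extremal points.

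The closest earlier negative result for affine scaling is due to Muramatsu and Vanderbei [12], who showed that certain primal-dual directions can converge to non-optimal points of semidefinite programs. Our obstructions lie in the feasible set, so they do not depend on the direction. Without sign constraints, the substitution $X=FF^\top$ with square $F$ creates no new local solutions [6], and neither does $X=R^2$ at positive-semidefinite $R$ [7]. Zhang [15] showed that sign constraints on the factors can create spurious local minima in low-rank matrix recovery. We know of no earlier bounds on the number of local solutions over $\mathcal M_+$, or for general continuous factorizations.

Section 2 introduces traps, a robust version of local solutions. Section 3 treats arbitrary continuous factorizations. Section 4 specializes to the square root. It determines when an escape from a rank-one point is locally possible, and shows that up to $n^2/2-O(n)$ terms are needed in the identity $\mathcal K=\operatorname{conv}\mathcal K_+$. Section 5 contains the concave examples and the upper bound.

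## 2. Restricted copositive programs: general setup

For a compact set $\mathcal G\subseteq\mathcal M$ consider

$$\langle A,X\rangle\to\max!\quad\text{subject to }X\in\mathcal G. \tag{3}$$

Closures and boundaries are taken relative to $\mathcal G$. A non-empty open set $\Omega\subseteq\mathcal G$ is called a *trap* if

$$\max_{X\in\overline\Omega}\langle A,X\rangle>\max_{X\in\partial\Omega}\langle A,X\rangle ,$$

where $\max\emptyset=-\infty$. Small neighbourhoods of a strict local solution are traps. The converse holds generically.

**LEMMA 1.** *Suppose that (3) has $N$ disjoint traps. Then these sets are traps for all $A'$ in a neighbourhood of $A$. For almost every such $A'$, each of them contains a strict local solution, and at most one of these $N$ solutions is global.*

*Proof.* Both maxima in the definition depend continuously on $A$. The support function of a compact set is finite and convex, hence differentiable almost everywhere, and at a point of differentiability the maximizer is unique. Apply this to $\mathcal G$ and to the closures of the traps. □

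Let $X^0\in\Omega$ be better than every point of $\partial\Omega$. The points of $\overline\Omega$ that are at least as good as $X^0$ form a compact subset of $\Omega$, which has a positive distance $\delta$ from $\mathcal G\setminus\Omega$. Hence improving steps in $\mathcal G$ that start at $X^0$ never leave $\Omega$, provided that each step is shorter than $\delta$ or follows a segment contained in $\mathcal G$. This applies to all affine-scaling directions in Theorems 6–8 of [3].

For $\mathcal G=\mathcal M_+$, such starting points exist in the interior of $\mathcal K$. Indeed, the matrices whose square root is positive-definite and entrywise positive are interior to $\mathcal K_+$ and dense in $\mathcal M_+$.

## 3. Continuous factorizations and local solutions

We call a compact set $\mathcal G\subseteq\mathcal M$ *exact* if it contains $xx^\top$ for all $x\in\Delta^n$. Equivalently, (3) and (1) have the same value for every $A$. A *continuous factorization* on $\mathcal G$ is a weakly continuous map $X\mapsto\mu_X$ into the probability measures on $\Delta^n$ such that

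$$X=\int xx^\top\,d\mu_X(x). \tag{4}$$

This covers every continuous choice of a non-negative matrix $F=[f_1,\dots,f_k]$ with $X=FF^\top$, for any $k$: give the point $f_i/e^\top f_i$ the mass $(e^\top f_i)^2$. In particular it covers the square root on $\mathcal M_+$. If $X=xx^\top$, then $\mu_X$ has mean $x$ and covariance zero, so it is the point mass $\delta_x$.

By the *zeros* of a copositive matrix $S$ we mean the points $x$ of the simplex with $x^\top Sx=0$. By (4), $\langle S,X\rangle=0$ holds if and only if $\mu_X$ is concentrated on the zeros of $S$.

For $n=2$ we have $\mathcal M_+=\mathcal M$. The following example shows what goes wrong for $n=3$.

**EXAMPLE 2.** Let $\mathcal G$ be exact and carry a continuous factorization. Put $u=[\frac23,\frac13,0]^\top$ and $v=[0,1-\eta,\eta]^\top$ with $0<\eta<1$, and let $q\ne0$ be orthogonal to both. The copositive form $x^\top Sx=x_1x_3+(q^\top x)^2$ has exactly the zeros $u$ and $v$. So $X_\eta=\frac34uu^\top+\frac14vv^\top$ has only one representation (4). The same holds for the matrix $X'_\eta$ obtained by interchanging the first two coordinates.

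As $\eta\searrow0$, both matrices converge to

$$\frac16\begin{bmatrix}2&1&0\\1&2&0\\0&0&0\end{bmatrix},$$

but their measures have different limits. Hence for small $\eta$ one of them, say $X_\eta$, is not in $\mathcal G$. For $A=-S$, the solution set of (3) is then a closed subset of the segment from $uu^\top$ to $vv^\top$ that contains both ends but misses an inner point. This gives two disjoint traps.

To obtain exponentially many traps we use a fact about the plane. Its proof is in the spirit of Moore's theorem on triods [11] and Bagemihl's theorem on ambiguous points [1]. We need two standard facts about a compact metric space [13, Chapters 4 and 5]:

- Its continua (non-empty compact connected subsets) form a compact space in the Hausdorff metric.
- If no continuum meets both of two closed sets, then some closed-and-open set contains the first and misses the second.

For a set $\mathcal N$ of measures and a finite set $T$, let $\mathcal N(T)$ consist of the members of $\mathcal N$ concentrated on $T$.

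**LEMMA 3.** *Let $\mathcal N$ be a compact set of probability measures on $[0,1]$ that contains all point masses, and in which no two members have the same mean and the same variance. Let $L\subset[0,1]$ be finite with $|L|\geqslant2$, and let $0<\varepsilon<\frac12$. Then there are $a,b\in[\frac14,\frac12]$ with the following property. For each $t\in T=a+bL$, there is a closed-and-open subset $D_t$ of $\mathcal N(T)$ with*

$$\delta_t\in D_t\subseteq\{\nu:\nu(\{t\})>1-\varepsilon\}.$$

*Proof.* Let $\gamma$ be the least distance between two points of $L$, and put $v=\varepsilon(1-\varepsilon)\gamma^2/32$. For $(a,b)\in[\frac14,\frac12]^2$, $l\in L$ and $t=a+bl$, define the compact set

$$\mathcal N_l(a,b)=\{\nu\in\mathcal N(a+bL):\ \nu(\{t\})\geqslant1-\varepsilon,\ \operatorname{var}\nu\leqslant v\}.$$

A measure on $a+bL$ with $\nu(\{t\})=1-\varepsilon$ has variance at least $\varepsilon(1-\varepsilon)(\gamma/4)^2=2v$. So $\nu(\{t\})>1-\varepsilon$ throughout $\mathcal N_l(a,b)$.

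Call $(a,b)$ *bad for $l$* if some continuum in $\mathcal N_l(a,b)$ contains both $\delta_t$ and a measure of variance $v$. If $(a,b)$ is not bad for $l$, then a closed-and-open subset $D_t$ of $\mathcal N_l(a,b)$ contains $\delta_t$ and no measure of variance $v$. Both inequalities defining $\mathcal N_l(a,b)$ are strict on $D_t$, so $D_t$ is also open in $\mathcal N(a+bL)$. It therefore suffices to find a pair that is bad for no $l$.

Suppose there is none. Taking Hausdorff limits shows that the pairs bad for a given $l$ form a closed set. Finitely many such sets cover the square, so one of them has an interior point. For this $l$ we can choose $b\neq b'$ and a non-degenerate interval $I$ such that

$$b(L-l)\cap b'(L-l)=\{0\},$$

and such that $(t-bl,b)$ and $(t-b'l,b')$ are both bad for $l$ whenever $t\in I$. Here we use that the displayed condition excludes only finitely many ratios $b'/b$.

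For $t\in I$, take the union of the two resulting continua, and let $\Gamma_t$ be its image under the injective map $\nu\mapsto(\operatorname{mean}\nu,\operatorname{var}\nu)$. Then $\Gamma_t$ is a continuum in the strip $\mathbb R\times[0,v]$ that contains $(t,0)$. The two original continua have only $\delta_t$ in common, so $\Gamma_t$ also contains two points $(p_t,v)$ and $(q_t,v)$ with $p_t<q_t$. The sets $\Gamma_t$ are pairwise disjoint, since a probability measure has at most one atom of mass greater than $\frac12$.

Disjoint continua that cross a strip meet its two sides in the same order. For paths this follows from the Jordan curve theorem, and for continua by passing to disjoint path-connected neighbourhoods. Hence $t<t'$ implies $q_t<p_{t'}$. We obtain uncountably many disjoint open intervals $(p_t,q_t)$, which is impossible. □

The next theorem says that every candidate of a discrete quadratic problem can be made into a trap of arbitrary depth, at the cost of two extra variables.

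**THEOREM 4.** *Let $\mathcal G\subseteq\mathcal M$ be exact and carry a continuous factorization. Let $C\in\mathcal S^{n-2}$ be copositive with a finite set $Z$ of at least two zeros. Let $B\in\mathcal S^{n-2}$ and $\varepsilon,H>0$. Then there are $A\in\mathcal S^n$ and disjoint open sets $\Omega_z\subseteq\mathcal G$, $z\in Z$, such that*

$$z^\top Bz\leqslant\max_{X\in\overline{\Omega}_z}\langle A,X\rangle\leqslant z^\top Bz+\varepsilon,\qquad \max_{X\in\partial\Omega_z}\langle A,X\rangle\leqslant z^\top Bz-H.$$

*Proof.* Let $\nu_X$ be the distribution of $x_1$ under $\mu_X$. Let $\mathcal G^0$ consist of the matrices in $\mathcal G$ that vanish outside the leading $2\times2$ block. For $X\in\mathcal G^0$, the measure $\mu_X$ is concentrated on the edge $x_1+x_2=1$, so $X$ is determined by the mean and variance of $\nu_X$. Thus $\mathcal N=\{\nu_X:X\in\mathcal G^0\}$ satisfies the assumptions of Lemma 3.

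Choose $q\in[0,1]^{n-2}$ such that the numbers $q^\top z$, $z\in Z$, are distinct, and let $L$ be the set of these numbers. Choose $\varepsilon'\in(0,\frac12)$ with $\varepsilon'\max_{z,z'\in Z}(z^\top Bz-z'^\top Bz')<\varepsilon$. Apply Lemma 3 with $\varepsilon'$, and put $t_z=a+bq^\top z$.

Take disjoint open intervals $I_z\ni t_z$. Let $W_z$ be a small open neighbourhood of $D_{t_z}$ in the space of all probability measures on $[0,1]$. We can arrange that

$$\partial W_z\cap\mathcal N(T)=\emptyset\qquad\text{and}\qquad \nu(I_z)>1-\varepsilon'\ \text{ for all }\nu\in W_z.$$

The sets $\Omega_z=\{X\in\mathcal G:\nu_X\in W_z\}$ are open and disjoint.

Write $x=(x_1,x_2,u)$. For $0<\eta<1$ define a copositive matrix $S_\eta$ by

$$x^\top S_\eta x=u^\top Cu+(e^\top u-\eta\, e^\top x)^2+\big(\eta x_1-(1-\eta)(a\,e^\top u+b\,q^\top u)\big)^2. \tag{5}$$

Its zeros are the points $x_z=\big((1-\eta)t_z,\,(1-\eta)(1-t_z),\,\eta z\big)$, $z\in Z$.

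We claim that $\langle S_\eta,X\rangle>0$ on $\partial\Omega_z$ for all small $\eta$. Otherwise there are $\eta_k\to0$ and $X_k\in\partial\Omega_z$ with $\langle S_{\eta_k},X_k\rangle=0$, and we may assume $X_k\to X$. By continuity, $\mu_X$ is concentrated on the points $(t,1-t,0)$ with $t\in T$. So $X\in\mathcal G^0$ and $\nu_X\in\mathcal N(T)$. But $X\in\partial\Omega_z$ implies $\nu_X\in\partial W_z$, a contradiction.

Fix $\eta$ so small that the claim holds and $x_zx_z^\top\in\Omega_z$ for all $z$. Then $(1-\eta)t_z\in I_z$. Define $\widehat B$ by $x^\top\widehat Bx=\eta^{-2}u^\top Bu$, so that $x_z^\top\widehat Bx_z=z^\top Bz$. If $X\in\overline\Omega_z$ and $\langle S_\eta,X\rangle=0$, then $X\in\Omega_z$ and $\mu_X(\{x_z\})>1-\varepsilon'$. Hence the maximum of $\langle\widehat B,X\rangle$ over these $X$ lies in $[z^\top Bz,\,z^\top Bz+\varepsilon)$.

Finally put $A=\widehat B-MS_\eta$. By compactness, as $M\to\infty$ the maximum of $\langle A,X\rangle$ over $\overline\Omega_z$ decreases to the maximum just considered, while the maximum over $\partial\Omega_z$ tends to $-\infty$. □

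**COROLLARY 5.** *If $n\geqslant5$, and $\mathcal G\subseteq\mathcal M$ is exact and carries a continuous factorization, then for some $A$ problem (3) has at least $3^{\lfloor(n-2)/3\rfloor}$ strict local solutions, at most one of which is global.*

*Proof.* As in the graphs of Moon and Moser [10], take $r=\lfloor(n-2)/3\rfloor$ disjoint triples $I$ of indices. The form

$$u^\top Cu=\sum_I\Big[\Big(\sum_{i\in I}u_i-\frac{e^\top u}r\Big)^2+\sum_{i,j\in I,\ i<j}u_iu_j\Big]$$

has exactly $3^r$ zeros. Apply Theorem 4 and Lemma 1. □

**REMARKS**

Neither exactness nor continuity can be dropped. The set $\mathcal M$ is exact and convex. A simplex spanned by affinely independent matrices $xx^\top$ is convex and carries a continuous factorization.

The bound in Corollary 5 is optimal up to the base of the exponential. Indeed, $\mathcal G=\{xx^\top:x\in\Delta^n\}$ satisfies the assumptions and never has $2^n$ strict local solutions.

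## 4. Non-negative square roots and escape steps

Let $\mathcal D^n$ be the set of positive-semidefinite, entrywise non-negative $R\in\mathcal S^n$ with $\|Re\|=1$, where $\|\cdot\|$ is the Euclidean norm. The map $R\mapsto R^2$ is a homeomorphism from $\mathcal D^n$ onto $\mathcal M_+$. We denote the columns of $R$ by $r_i$, so that $\langle S,R^2\rangle=\sum_i r_i^\top Sr_i$.

**THEOREM 6.** *Let $\overline x$ be a strict local solution of (1), with support $\sigma$ and value $\overline y$. Assume that $(A\overline x)_j<\overline y$ for all $j\notin\sigma$. Then $\overline x\,\overline x^\top$ is a local solution of (3) with $\mathcal G=\mathcal M_+$ if and only if $x^\top Ax\leqslant\overline y$ for all $x\in\Delta^n$ whose support is disjoint from $\sigma$. If all these inequalities are strict, it is a strict local solution.*

*Proof.* If $x$ and $\overline x$ have disjoint supports, the square root of $(1-t)\overline x\,\overline x^\top+txx^\top$ is a non-negative combination of the two dyads. So the segment between them lies in $\mathcal M_+$, which proves necessity.

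Conversely, put $S=\overline yE-A$. Then $(S\overline x)_i=0$ for $i\in\sigma$, and $(S\overline x)_j>0$ for $j\notin\sigma$. Strict local optimality implies that the principal submatrix of $S$ on $\sigma$ is positive-semidefinite, with kernel spanned by the restriction of $\overline x$.

Let $R\in\mathcal D^n$ be close to $\overline R=\overline x\,\overline x^\top/\|\overline x\|$. Write $r_i=u_i+v_i$, with $u_i$ supported on $\sigma$ and $v_i$ on its complement. There is a constant $c>0$ such that, for all $R$ close enough to $\overline R$,

$$\begin{aligned}
r_i^\top Sr_i&=u_i^\top Su_i+v_i^\top S(2u_i+v_i)\geqslant u_i^\top Su_i+2c\,e^\top v_i&&(i\in\sigma),\\
r_j^\top Sr_j&=v_j^\top Sv_j+u_j^\top S(2v_j+u_j)\geqslant v_j^\top Sv_j-c\,e^\top u_j&&(j\notin\sigma).
\end{aligned}$$

The first estimate holds because $2u_i+v_i$ is close to a positive multiple of $\overline x$, and the second because $r_j$ is close to zero. Since $R$ is symmetric, the sums $\sum_{i\in\sigma}e^\top v_i$ and $\sum_{j\notin\sigma}e^\top u_j$ have the same value $\beta\geqslant0$. Therefore

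$$\overline y-\langle A,R^2\rangle\geqslant\sum_{i\in\sigma}u_i^\top Su_i+\sum_{j\notin\sigma}v_j^\top Sv_j+c\beta\geqslant0. \tag{6}$$

In the strict case, the left-hand side vanishes only if $\beta=0$, $v_j=0$ for $j\notin\sigma$, and each $u_i$ is a multiple of $\overline x$. Then $R=\overline R$. □

In the successful escape of [3, Example 9], the local and the global solution have disjoint supports. One shared coordinate changes the outcome.

**EXAMPLE 7.** Let

$$A=\begin{bmatrix}2&0&4\\0&2&5\\4&5&2\end{bmatrix},\qquad\overline x=\frac12\begin{bmatrix}1\\0\\1\end{bmatrix}.$$

Then $\overline x$ is a strict local solution of (1) with $\overline y=3$, and we have $(A\overline x)_2=\frac52$ and $a_{22}=2$. So $\overline x\,\overline x^\top$ is a strict local solution over $\mathcal M_+$, although $[0,\frac12,\frac12]^\top$ has the value $\frac72$.

A shared coordinate also limits the representation $\mathcal K=\operatorname{conv}\mathcal K_+$. By Carathéodory's theorem, $\binom{n+1}2$ rank-one terms always suffice. One element of $\mathcal K_+$ can supply $n$ such terms, so one might hope that $O(n)$ elements of $\mathcal K_+$ are enough. In the worst case there is asymptotically no saving.

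**THEOREM 8.** *For $n\geqslant6$, some matrix in $\mathcal K$ is not a sum of fewer than $\frac12(n-1)(n-4)-1$ matrices from $\mathcal K_+$.*

*Proof.* We adapt the finite-zero argument used for the cp-rank in [4]. Lavi [8, Sections 3–5] constructs, for each $m\geqslant5$, a copositive $C\in\mathcal S^m$ with finitely many zeros $z$ whose dyads $zz^\top$ span a space of dimension $h\geqslant\frac12m(m-3)-1$.

Take $m=n-1$. For $x=(x_1,u)$ put $x^\top Sx=u^\top Cu+(x_1-e^\top u)^2$. The face $\mathcal F=\{X\in\mathcal K:\langle S,X\rangle=0\}$ is generated by the dyads of the vectors $(1,z)$. It has dimension $h$, since $u\mapsto(e^\top u,u)$ is linear and injective.

If $X\in\mathcal F\cap\mathcal K_+$, then each column of $R=\sqrt X$ has the form $r_i=R_{1i}\,(1,z_i)$ for some zero $z_i$ of $C$. By symmetry, $R_{1i}$ is the $i$-th entry of $r_1=R_{11}(1,z_1)$. So $z_1,\dots,z_n$ determine $R$ up to a scalar, and $\mathcal F\cap\mathcal K_+$ consists of finitely many rays.

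Choose a point of $\mathcal F$ outside all subspaces spanned by fewer than $h$ of these rays. In any representation of this point as a sum of matrices from $\mathcal K_+$, all summands lie in $\mathcal F$. Hence there are at least $h$ of them. □

## 5. Concave problems with many local solutions

If the objective of (1) is strictly concave on $\Delta^n$, then (1) has exactly one local solution. We now show that $\mathcal M_+$ can nevertheless have far more local solutions than any standard QP of the same order.

It is convenient to minimize. For a continuous function $f$ on $\Delta^p$ and a non-negative matrix $R\in\mathcal S^p$, put

$$J_f(R)=\sum_{i:\,w_i>0}w_i^2\,f(r_i/w_i),\qquad w_i=e^\top r_i. \tag{7}$$

This function is continuous and homogeneous of degree two. If $f(x)=-x^\top Ax$ on $\Delta^p$, then $J_f(R)=-\langle A,R^2\rangle$.

The first step allows us to work with a convex piecewise linear $f$ instead of a convex quadratic one. Let $\Pi\subset\Delta^p\times\mathbb R^r$ be a polytope defined by $x\in\Delta^p$ and $l$ further linear inequalities. Assume that $\Pi$ projects onto $\Delta^p$, and let

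$$f(x)=\min\{\lambda(x,y):(x,y)\in\Pi\} \tag{8}$$

with a linear function $\lambda$.

**LEMMA 9.** *Let $f$ be as in (8), and let $\Omega_1,\dots,\Omega_N$ be disjoint open subsets of $\mathcal D^p$. Suppose that $J_f>0$ on each $\partial\Omega_j$, and that each $\Omega_j$ contains a positive-definite matrix $R$ with $J_f(R)=0$. Then there is a concave standard QP of order $n=p+l$ for which (3) with $\mathcal G=\mathcal M_+$ has $N$ disjoint traps.*

*Proof.* Using $e^\top x=1$, write the vector of the $l$ slacks as $z=Gx+Hy$. Since $\Pi$ is bounded, $Hy\geqslant0$ implies $y=0$. In particular $H$ is injective, and we may eliminate $y$ to obtain

$$f(x)=\min\{\lambda'(x,z):z\geqslant0,\ Px+Qz=0\},$$

where $\lambda'$ is linear and $Qz\ne0$ for all non-zero $z\geqslant0$.

For $0<\eta\leqslant1$, define a convex quadratic function of $(x,u)\in\Delta^{p+l}$ by

$$g_\eta(x,u)=\lambda'(x,u/\eta)+\eta^{-1}\|Px+Qu/\eta\|^2. \tag{9}$$

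Since $\|Qz\|$ is bounded below by a positive multiple of $\|z\|$ for $z\geqslant0$, we have $g_\eta(x,u)\geqslant\|u/\eta\|-c_0$ with $c_0$ independent of $\eta$.

For $\widehat R\in\mathcal D^n$ let $R$ denote its leading $p\times p$ block, and put

$$\widehat\Omega_j=\{\widehat R\in\mathcal D^n:\ \|Re\|>\tfrac12,\ R/\|Re\|\in\Omega_j\}.$$

These sets are open and disjoint. We compare the values of $J_{g_\eta}$ on their boundaries with the values inside.

*Boundary values.* We claim that $\liminf_{\eta\to0}\min_{\partial\widehat\Omega_j}J_{g_\eta}>0$. Otherwise there are $\eta_k\to0$ and $\widehat R_k\in\partial\widehat\Omega_j$ with $\limsup J_{g_{\eta_k}}(\widehat R_k)\leqslant0$, and we may assume $\widehat R_k\to\widehat R$.

Each term in (7) is at least $-c_0w_i^2$, so all terms are bounded. Consider a column whose limit is non-zero, and write its normalized version as $(x_k,u_k)$. Then $g_{\eta_k}(x_k,u_k)$ is bounded. Consequently $u_k/\eta_k$ is bounded and $Px_k+Qu_k/\eta_k\to0$. It follows that $u_k\to0$ and

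$$\liminf g_{\eta_k}(x_k,u_k)\geqslant f(\lim x_k).$$

Thus the last $l$ rows of $\widehat R$ vanish, and by symmetry so do its last $l$ columns. The leading block $R$ of $\widehat R$ therefore lies in $\mathcal D^p$. Since $\widehat R\in\partial\widehat\Omega_j$, we get $R\in\partial\Omega_j$. The terms of (7) whose columns tend to zero have non-negative lower limits. Summing all terms gives $J_f(R)\leqslant0$, a contradiction.

*Interior values.* Let $R\in\Omega_j$ be positive-definite with $J_f(R)=0$. Choose an optimal $z_i$ for $f(r_i/w_i)$, and put $Z=[w_1z_1,\dots,w_pz_p]$. For a fixed large $\kappa$ we have $\kappa I\succeq ZR^{-1}Z^\top$, so

$$\widehat R_\eta=\begin{bmatrix}R&\eta Z^\top\\ \eta Z&\eta^2\kappa I\end{bmatrix}$$

is positive-semidefinite and non-negative. A column $(x,u)$ with sum $w$ contributes

$$w\,\lambda'(x,u/\eta)+\eta^{-1}\|Px+Qu/\eta\|^2$$

to $J_{g_\eta}$. In the first $p$ columns the second summand vanishes, and the contributions converge to those of $J_f(R)$. In the last $l$ columns, $x$, $u/\eta$ and $w$ are all $O(\eta)$, so the contributions are $O(\eta)$. Hence $\widehat R_\eta/\|\widehat R_\eta e\|$ lies in $\widehat\Omega_j$ for small $\eta$, and its value tends to $0$.

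Fix a small $\eta$, and choose $A$ with $x^\top Ax=-g_\eta(x)$ on $\Delta^n$. The images of the sets $\widehat\Omega_j$ in $\mathcal M_+$ are the required traps. □

The second ingredient is Yarotsky's piecewise linear interpolant of the parabola [14], whose description by few linear inequalities is studied in [2]. We include the short proof of what we need. For $t\in[0,1]$, let $\varphi(t)$ be the minimum of $t-\sum_{i=1}^k4^{-i}y_i$ subject to

$$y_i\leqslant2y_{i-1},\quad y_i\leqslant2-2y_{i-1}\quad(1\leqslant i\leqslant k),\qquad y_k\geqslant0, \tag{10}$$

where $y_0=t$.

**LEMMA 10.** *We have $t^2\leqslant\varphi(t)\leqslant t$, and $\varphi(t)=t^2$ if and only if $2^kt$ is an integer.*

*Proof.* The constraints force all $y_i\in[0,1]$. The choice $y_1=\dots=y_k=0$ gives the upper bound.

Put $T(y)=\min\{2y,2-2y\}$ and $b(y)=y-y^2$. Then $4b(y)=T(y)+b(T(y))$, and $y+b(y)$ increases strictly on $[0,1]$. So $4b(y_{i-1})\geqslant y_i+b(y_i)$, with equality if and only if $y_i=T(y_{i-1})$. Iterating gives

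$$t-\sum_{i=1}^k4^{-i}y_i\geqslant t^2+4^{-k}b(y_k).$$

The value $t^2$ is thus attained if and only if the $k$-th iterate $T^k(t)$ lies in $\{0,1\}$. This iterate is the distance from $2^kt$ to the nearest even integer. □

In the construction below, the first two columns of $R$ hold each other in place through their common entry $R_{12}$. Each of the remaining diagonal entries can then settle independently at exponentially many values.

**THEOREM 11.** *For all sufficiently large $n$, there is a non-empty open set of matrices $A\in\mathcal S^n$ for which the objective of (1) is strictly concave on $\Delta^n$, while (3) with $\mathcal G=\mathcal M_+$ has at least*

$$2^{(n/2-9)(n/4-7)}$$

*disjoint traps. For almost every $A$ in this set there are at least as many strict local solutions, at most one of which is global.*

*Proof.* Put $k=\lfloor n/4\rfloor$, $m=n-2k-9$ and $p=m+2$. The index $j$ runs over $3,\dots,p$.

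*The function.* For $x\in\mathbb R^p$ let $s=\sum_jx_j$, and define

$$h(x)=x_2-2x_1+4|x_2-x_1|+|s-20x_1+10x_2|.$$

Let $c=2^{12}$ and $\theta=100c/(153m)$. We take $m$ so large that $\theta\leqslant1$. On $\Delta^p$ put

$$f(x)=\max\{\,h(x)-\theta,\ \ c\,(\varphi(x_1)-2x_2)\,\}. \tag{11}$$

By convexity, $h\leqslant22$ on $\Delta^p$, so $f\leqslant c$. Hence $f(x)$ is the least $\zeta$ for which some $y$ satisfies (10) with $y_0=x_1$, together with

$$h(x)-\theta\leqslant\zeta,\qquad c\Big(x_1-\sum_{i=1}^k4^{-i}y_i-2x_2\Big)\leqslant\zeta,\qquad\zeta\leqslant c.$$

The first of these conditions consists of four linear inequalities. So $f$ has the form (8) with $l=2k+7$, and $p+l=n$.

*The first two columns.* Let $R\in\mathcal S^p$ be non-negative and scaled so that $R_{12}=1$. Put $s_i=\sum_jR_{ij}$ for $i=1,2$, and

$$\beta=1-R_{11},\qquad\gamma=s_1-20R_{11}+10,\qquad\gamma'=s_2-20+10R_{22},$$
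$$\rho=|\beta|+|\gamma|+|\gamma'|+s_2 .$$

Then $\rho=0$ means $(R_{11},R_{22},s_1,s_2)=(1,2,10,0)$. For small $\rho$, direct substitution gives

$$\begin{aligned}
w_1&=12-21\beta+\gamma,& h(r_1)&=-1+2\beta+4|\beta|+|\gamma|,\\
w_2&=3+\tfrac1{10}(\gamma'+9s_2),& h(r_2)&=4+\tfrac12(\gamma'-s_2)+|\gamma'|.
\end{aligned}$$

Multiplying out, we obtain

$$w_1h(r_1)+w_2h(r_2)=45\beta+48|\beta|-\gamma+12|\gamma|+\tfrac{19}{10}\gamma'+3|\gamma'|+\tfrac{21}{10}s_2+O(\rho^2).$$

The first-order terms sum to at least $\frac{11}{10}\rho$. So there is an absolute constant $\rho_0>0$ such that

$$w_1h(r_1)+w_2h(r_2)\geqslant\rho\qquad\text{whenever }\rho\leqslant\rho_0. \tag{12}$$

*The other columns.* Assume that $\rho\leqslant\rho_0$ and $0<w_j\leqslant700/m$ for all $j$. Put $\psi(t)=\varphi(t)-t^2\geqslant0$. The second entry of the maximum in (11) gives

$$w_j^2f(r_j/w_j)\geqslant cR_{1j}^2+cw_j^2\,\psi(R_{1j}/w_j)-1400c\,R_{2j}/m.$$

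For the first two columns we use the first entry of (11), together with (12). Since $\sum_jR_{1j}^2=s_1^2/m+\sum_j(R_{1j}-s_1/m)^2$, we arrive at

$$J_f(R)\geqslant\rho+\frac cm\Big[s_1^2-\tfrac{100}{153}(w_1^2+w_2^2)-1400s_2\Big]+c\sum_j\Big(R_{1j}-\frac{s_1}m\Big)^2+c\sum_jw_j^2\,\psi\Big(\frac{R_{1j}}{w_j}\Big).$$

The square bracket is a fixed polynomial in $(\beta,\gamma,\gamma',s_2)$. It vanishes at the origin, because $12^2+3^2=153$. Therefore, once $m$ exceeds an absolute constant,

$$J_f(R)\geqslant\frac\rho2+c\sum_j\Big(R_{1j}-\frac{s_1}m\Big)^2+c\sum_jw_j^2\,\psi\Big(\frac{R_{1j}}{w_j}\Big). \tag{13}$$

*Points of equality.* Let $\tau=(\tau_3,\dots,\tau_p)$ have entries in $2^{-k}\mathbb Z\cap[\frac1{64},\frac1{32}]$. Define a symmetric matrix $R^\tau$ by

$$R_{11}=R_{12}=1,\qquad R_{22}=2,\qquad R_{1j}=\frac{10}m,\qquad R_{jj}=\frac{10}m\cdot\frac{1-\tau_j}{\tau_j},$$

with all other entries on or above the diagonal equal to zero. It is positive-definite: deleting the first row and column leaves a positive diagonal matrix, whose Schur complement is

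$$1-\frac12-\frac{10}m\sum_j\frac{\tau_j}{1-\tau_j}\geqslant\frac12-\frac{10}{31}>0.$$

Its column sums are $w_1=12$, $w_2=3$ and $w_j=10/(m\tau_j)\in[320/m,\,640/m]$.

At the first two normalized columns, $\varphi(t)\leqslant t$ shows that the second entry in (11) is at most $-c/12$. So there $f=h-\theta$, with the values $-\frac1{12}-\theta$ and $\frac43-\theta$. At the $j$-th normalized column we have

$$h=1-19\tau_j<1\leqslant c\tau_j^2=c\,\varphi(\tau_j),$$

so there $f=c\tau_j^2$. Consequently

$$J_f(R^\tau)=-12+12-153\theta+100c/m=0.$$

*The traps.* Choose $\delta\in(0,60/m]$ smaller than half the least distance between the numbers $10/(mt)$, $t\in2^{-k}\mathbb Z\cap(0,1]$. Let $\Omega_\tau$ consist of the matrices in $\mathcal D^p$ that have $R_{12}>0$ and, after rescaling to $R_{12}=1$, satisfy

$$\rho<\rho_0\qquad\text{and}\qquad|w_j-10/(m\tau_j)|<\delta\quad\text{for all }j. \tag{14}$$

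These sets are open and disjoint, and $\Omega_\tau$ contains a multiple of $R^\tau$. The rescaled matrices have bounded entries, so $R_{12}$ is bounded away from zero on $\Omega_\tau$. Hence a boundary point can also be rescaled. It then satisfies (14) with weak inequalities, at least one of which is an equality.

Suppose that $J_f\leqslant0$ at such a point. By (13) we have $\rho=0$, $R_{1j}=10/m$ and $\psi(10/(mw_j))=0$ for all $j$. Lemma 10 and the choice of $\delta$ give $w_j=10/(m\tau_j)$. So all inequalities in (14) are strict, a contradiction. Thus $J_f>0$ on $\partial\Omega_\tau$.

There are $(2^{k-6}+1)^m\geqslant2^{(n/2-9)(n/4-7)}$ choices of $\tau$. Lemma 9 yields a concave standard QP with this many disjoint traps. Subtracting a small positive multiple of $I$ from its matrix makes it strictly concave, which is an open condition. Lemma 1 completes the proof. □

The order of the exponent cannot be improved, even without concavity. We count critical points in the manner of Milnor [9].

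**THEOREM 12.** *For every $A\in\mathcal S^n$, problem (3) with $\mathcal G=\mathcal M_+$ has at most $7^{3n^2/2}$ strict local solutions.*

*Proof.* Use the $D=n^2+\binom n2<\frac32n^2$ real variables $V\in\mathbb R^{n\times n}$ and $W_{ij}$, $i<j$. The polynomial

$$q=\sum_{i<j}\big((VV^\top)_{ij}-W_{ij}^2\big)^2+\big(\|VV^\top e\|^2-1\big)^2$$

has degree eight. Its zero set $\mathcal V$ is compact and is mapped onto $\mathcal M_+$ by $(V,W)\mapsto(VV^\top)^2$. Put $g=\langle A,(VV^\top)^2\rangle$.

Let $X_1,\dots,X_N$ be distinct strict local solutions. Their fibres in $\mathcal V$ have disjoint bounded open neighbourhoods $U_i\subset\mathbb R^D$ such that $g<\langle A,X_i\rangle$ on $\mathcal V\cap\partial U_i$. For large $M$, we then have $g-Mq<\langle A,X_i\rangle$ on all of $\partial U_i$, with equality of the two sides on the fibre. So $g-Mq$ has a local maximizer in each $U_i$.

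This remains true after adding a small linear function. By Sard's theorem, that function can be chosen so that all real critical points are non-degenerate. They solve $D$ equations of degree at most seven, so Bézout's theorem gives $N\leqslant7^D$. □

**REMARKS**

Our results concern improving steps that are short, or that follow a segment in the restricted set. They do not exclude a long step that jumps over a gap in $\mathcal K_+$. Nor do they exclude that a column of $\sqrt X$ happens to be an improving point when $X$ itself is not.

Theorem 6 is the statement relevant to a single short escape step. Theorem 11 concerns the stronger strategy of iterating such steps; its instances are of course easy to solve directly on $\Delta^n$. We claim no bound on the entries of $A$ in Theorems 4 and 11, and no lower bound on the depth of the traps in Theorem 11.

## 6. Conclusions

The copositive reformulation of a standard QP is convex, but this advantage is lost once feasibility is certified by a non-negative square root. The worst-case number of strict local solutions rises from $2^{\Theta(n)}$ to $2^{\Theta(n^2)}$, and the larger order is attained by strictly concave problems. Another continuous factorization can avoid this increase, but as long as the restricted set is compact and exact, some objective still has exponentially many local solutions. A restriction without inefficient local solutions must therefore give up exactness, or use a factorization that is discontinuous somewhere on the closure of its domain.
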